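\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\br}{\mathbf r}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\eLS}{\varepsilon_{\rm LS}}
\DeclareMathOperator{\Col}{Col}

\title{A Short Proof of Triple-Resolution Convergence\\
for the Neural Basis Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

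\begin{abstract}
\noindent
The neural basis method computes incompressible flow by least squares in a
random space of divergence-free neural features. Wang, Wang and Wang bound its
error by three terms, one each for the features, the control volumes and the
linear solver. Their proof rests on a long constructive theorem about tanh
networks, and it takes for granted that the discrete minimizer lies where the
residual is stable. Here we give a short, self-contained proof of the same
estimate. The network theorem is replaced by one limit, in which a single
feature becomes an exponential. The minimizer no longer has to be located,
because stability on one sphere extends to the whole trial space by rescaling.
The same argument gives a version that needs no stability of the basis and
involves only the first power of the inverse smallest singular value. We also
spell out a convention on residual norms that the original proof uses tacitly.

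\medskip
\noindent\textbf{Keywords:} neural basis method, random features, least squares,
discrete stability, tanh networks, Navier--Stokes
\end{abstract}

\bigskip
\noindent
Freezing the hidden layers of a neural network turns a neural PDE solver into a
linear least-squares method. The neural basis method (NBM)~\cite{WW} is of this
kind. For incompressible flow, its main convergence result is the
triple-resolution estimate of Wang, Wang and Wang~\cite[Theorem~1]{WWW}.

The only proof known to us is the original one, and two of its steps carry the
difficulty. The first is an approximation theorem of De Ryck, Lanthaler and
Mishra~\cite{DLM}, which is built from explicit emulations of monomials and
products, local Taylor polynomials and an approximate partition of unity. The
second is the use of a local stability bound at the discrete minimizer. This
requires the minimizer to be close to the exact solution already, which is
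asserted in~\cite{WWW} without an argument.

Earlier work suggests lighter tools. Mhaskar~\cite{Mhaskar} obtained geometric
rates for analytic functions by emulating one global polynomial, and
Ritter~\cite{Ritter} used the exponential tail of tanh to pass from networks to
exponential polynomials. In least-squares collocation it is standard to apply
discrete stability to the difference between the minimizer and a comparison
function~\cite{CLS,LMS}. That stability is usually derived from sampling and
inverse inequalities, or assumed as a norm equivalence~\cite{SZK,LW}.
High-probability spectral rates for random features are also
known~\cite{MY,CLP}, but they concern other target classes and sampling laws,
are applied to linear equations, and do not contain the estimate of~\cite{WWW}.

Here we remove both difficult steps. Ritter's observation, adapted to two hidden
layers and combined with a Chebyshev series, gives the approximation in two
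paragraphs. A rescaling gives discrete stability directly from the local
hypotheses. From~\cite{WWW} we keep a union bound and a sum of quadrature
errors, each of which takes one display. No result of the papers above is used
without proof.

\section*{Results}

We describe the scheme and its hypotheses, state the estimate, and then explain
the two shortcuts.

\subsection*{NBM formulation and hypotheses}

\textbf{Neural representation.}
Let $\Omega\subset\mathbb R^d$ be bounded, and let $V$ consist of the
divergence-free fields in $H^1(\Omega)^d$, with the $H^1$ norm. The exact
velocity $\bu\in V$ solves $\mathcal R(\bu)=0$, where $\mathcal R$ is the
Leray-projected momentum residual, with values in a normed space $Y$. Each
scalar feature $\phi_\theta$ of a two-hidden-layer tanh network generates a
field $\bPhi_\theta\in V$. In two dimensions, the case worked out
in~\cite{WWW}, $\bPhi_\theta=\nabla^\perp\phi_\theta
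=(\partial_2\phi_\theta,-\partial_1\phi_\theta)$. Draw
$\theta_1,\dots,\theta_{N_b}$ independently from a law $\pi$, and write
\[
S\bz=\sum_{i=1}^{N_b}z_i\bPhi_{\theta_i},\qquad \bz\in\mathbb R^{N_b}.
\]

\textbf{Discretization and projection.}
Partition $\Omega$ quasi-uniformly into $N_c\asymp h^{-d}$ control volumes $K$
of size $h$. Quadrature on them gives the residual vector
$\br(\bz)=\bA_{\bu}\bz-\bb$ of the linearized scheme, and exact integration
gives $\br_{\rm ex}(\bz)$. Let $\bW$ be symmetric positive definite, put
$\|\br\|_{\bW}^2=\br^T\bW\br$, and let $\bP$ be the $\bW$-orthogonal projector
whose kernel is the space $\Col\bG$ of discrete pressure gradients. The method
minimizes
\[
J(\bz)=\|\bP\br(\bz)\|_{\bW}=\|\bA\bz-\by\|_2,\qquad
\bA=\bW^{1/2}\bP\bA_{\bu},\quad \by=\bW^{1/2}\bP\bb .
\]
Its output is $\widetilde\bu=S\widetilde\ba$, where $\widetilde\ba$ is any
vector with $\|\bA^T(\bA\widetilde\ba-\by)\|_2\le\eLS$. We write
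$\sigma=\sigma_{\min}(\bA)$.

\medskip
\textbf{Hypotheses.}
The following list collects the assumptions of~\cite[Theorem~1]{WWW}, including
those it takes from its three lemmas. The constants do not depend on $M$, $N_b$,
$N_c$ or the sample.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item \emph{Local stability and Lipschitz continuity.} For some $\rho>0$ and
all $\bv$ with $\|\bv-\bu\|_V\le\rho$,
\[
C_{\rm stab}^{-1}\|\bv-\bu\|_V\le\|\mathcal R(\bv)\|_Y
\le L_{\rm R}\|\bv-\bu\|_V .
\]
\item \emph{Analyticity and coverage.} The potential $\psi$ of
$\bu=\nabla^\perp\psi$ is analytic near a closed box containing $\Omega$. By
Lemma~\ref{lem:approx}, proved below, there are then $M$-term approximants with
\begin{equation}\label{eq:approx}
\Bigl\|\bu-\sum_{j=1}^M c_j\bPhi_{\theta_j^*}\Bigr\|_V
\le C_{\rm app}e^{-\alpha_0M^\beta},\qquad \alpha_0>0,\quad 0<\beta\le1 .
\end{equation}
For some family of approximants satisfying \eqref{eq:approx} and all
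$M\ge M_0$, there are parameter sets $B_1,\dots,B_M$ and a number
$\varepsilon_M$ such that
\[
\pi(B_j)\ge\frac{c_p}{M},\qquad
\sup_{\theta\in B_j}\|\bPhi_\theta-\bPhi_{\theta_j^*}\|_V\le\varepsilon_M,
\qquad
\varepsilon_M\sum_{j=1}^M|c_j|\le C_{\rm cov}e^{-\alpha_0M^\beta}.
\]
\item \emph{Quadrature of order $q$.} We have
$\lambda_{\max}(\bW)\le C_Wh^{-d}$, and
$|\br_{\rm ex}(\bz)_K-\br(\bz)_K|\le C_q|K|h^q$ for every $K$ and every
admissible $\bz$.
\item \emph{Rank.} The matrix $\bA$ has full column rank.
\item \emph{Basis stability.} $\|S\bz\|_V\le C_{\rm basis}\|\bz\|_2$ for all
$\bz$.
\end{enumerate}

\textbf{Two conventions.}
The bounded admissible set in (H3) is left unspecified in~\cite{WWW}. We take it
to be the neighborhood in (H1), so $\bz$ is admissible when
$\|S\bz-\bu\|_V\le\rho$; Remark~\ref{rem:adm} covers other choices. Next, the
proof in~\cite[Section~S2.6]{WWW} twice identifies the two residual norms
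$\|\bP\br_{\rm ex}(\bz)\|_{\bW}$ and $\|\mathcal R(S\bz)\|_Y$. We use this
identification only in the weaker form
\begin{equation}\label{eq:norms}
\|\bP\br_{\rm ex}(\bz)\|_{\bW}\le\Lambda\bigl(\|\mathcal R(S\bz)\|_Y+h^q\bigr),
\qquad
\|\mathcal R(S\bz)\|_Y\le\Lambda\bigl(\|\bP\br_{\rm ex}(\bz)\|_{\bW}+h^q\bigr),
\end{equation}
for admissible $\bz$ and a fixed $\Lambda$. Some such link has to be read into
the theorem, as Remark~\ref{rem:norms} shows.

\subsection*{NBM convergence follows from one limit and one rescaling}

\begin{theorem}\label{thm:main}
In this setting, suppose that \textup{(H1)--(H5)} hold, and let $0<\delta<1$.
Once $N_b$ and $N_c$ are large enough, the bound
\begin{equation}\label{eq:main}
\|\bu-\widetilde\bu\|_V\le
C_1\exp\!\left[-\alpha\left(\frac{N_b}{\log(N_b/\delta)}\right)^{\beta}\right]
+C_2N_c^{-q/d}+C_3\frac{\eLS}{\sigma^2}
\end{equation}
holds with probability at least $1-\delta$. Here $\beta$ is the exponent in
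\textup{(H2)} and $\alpha=\alpha_0c_p^\beta$. With or without \textup{(H5)}, the
bound also holds with $C_4\,\eLS/\sigma$ as its last term. The constants
$C_1,\dots,C_4$ do not depend on $N_b$, $N_c$ or $\delta$.
\end{theorem}

\begin{proof}
See Supplementary Section~\ref{sec:proof}.
\end{proof}

Estimate \eqref{eq:main} is Theorem~1 of~\cite{WWW}. The variant with
$\eLS/\sigma$ comes out of the same proof and is sharper when $\sigma$ is small.

\medskip
\textbf{A single feature tends to an exponential.}
The approximants \eqref{eq:approx} come from the limit
\[
\frac1{2s}\tanh\Bigl(1+\tanh\frac{k\cdot x+\log s}{2}\Bigr)
\longrightarrow e^{k\cdot x}\qquad(s\downarrow0).
\]
A polynomial in $e^{x_1},\dots,e^{x_d}$ therefore costs one feature per
monomial. No finite differences, multiplication networks or partitions of unity
are needed. The resulting exponent in \eqref{eq:approx} is $1/d$, in place of
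the $1/(d+1)$ in~\cite{WWW}.

\medskip
\textbf{One sphere controls the whole trial space.}
We apply local stability on a sphere of radius $\rho/2$ around a good
approximation of $\bu$, where it is certain to be valid. This gives
$\|S\bc\|_V\le C\|\bA\bc\|_2$ whenever $\|S\bc\|_V=\rho/2$. Both sides are
homogeneous, so the inequality holds for every $\bc$. It then bounds the error
of the minimizer and the error of the solver, wherever they lie.

\section*{Discussion}

The triple-resolution estimate needs neither the constructive theory of tanh
networks nor prior knowledge of the minimizer. Its proof reduces to one
elementary lemma and three short steps. Basis stability serves only to put the
last term in its original form. This is useful, because the hypothesis cannot
hold uniformly for independent features unless they are rescaled
(Remark~\ref{rem:basis}).

The theorem remains conditional, as it is in~\cite{WWW}. We do not verify
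stability, uniform consistency or coverage for a particular flow or sampler.
Coverage is especially demanding, since it asks for mass of order $1/M$ on sets
where the features barely vary. It also depends on the chosen approximants, so
the exponent $1/d$ reaches \eqref{eq:main} only if approximants of that quality
are covered. Replacing coverage by a checkable condition on $\pi$, perhaps by
the methods of~\cite{MY,CLP}, is a natural next step. Steps 2 and 3 of our proof
would apply unchanged.

\section*{Methods}

Beyond calculus and linear algebra, we use two classical facts.

\textbf{Decay of Fourier coefficients.}
Suppose a function is $2\pi$-periodic in each of $t_1,\dots,t_d$ and holomorphic
near the set $\max_i|\operatorname{Im}t_i|\le\gamma$. Then its Fourier
coefficients are $O(e^{-\gamma|k|})$, where $|k|=\sum_i|k_i|$. This follows by
moving each contour of integration to $\operatorname{Im}t_i=\pm\gamma$. Its use
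for Chebyshev series goes back to Bernstein; see~\cite{DL}.

\textbf{Markov's inequality.}
A polynomial $p$ of degree at most $n$ satisfies
$\max_{[-1,1]}|p'|\le n^2\max_{[-1,1]}|p|$; see~\cite[Chapter~4]{DL}.

\clearpage
\begin{center}
{\Large\textbf{Supplementary Information}}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

\section{Notation}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Counterpart in~\cite{WWW}\\
\midrule
$S\bz$ & Velocity with coefficients $\bz$ & $\bu_{\rm NN}$\\
$\bA$, $\by$ & Least-squares matrix and data & $\bA_{N_b,N_c}$, $\bb_{N_c}$\\
$\bP$ & Projector removing pressure gradients & $\bP_\perp^{\bW}$\\
$J$ & Norm of the discrete residual & $\|\br_\perp^{N_c}\|_{\bW}$\\
$\ba^*$, $\widetilde\ba$ & Minimizing and computed coefficients &
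$\boldsymbol\alpha^*$, $\widetilde{\boldsymbol\alpha}$\\
\bottomrule
\end{tabular}
\end{center}

\section{NBM error estimates}\label{sec:proof}

\subsection{Neural approximation through exponentials}

As in~\cite{WWW}, the weights and biases are unrestricted and the residual
branches of the network may be switched off. The dictionary therefore contains
every function $\tanh(1+\tanh(w\cdot x+b))$. These functions are preserved by
affine changes of $x$, so we may take the box in (H2) to be $[0,1]^d$.

\begin{lemma}\label{lem:approx}
Let $\psi$ be real analytic near $[0,1]^d$. There are $C,c>0$ such that, for
every $M\ge1$, some linear combination $\psi_M$ of $M$ features satisfies
\[
\|\psi-\psi_M\|_{C^2([0,1]^d)}\le Ce^{-cM^{1/d}}.
\]
In particular, if $\bu=\nabla^\perp\psi$, the fields $\nabla^\perp\psi_M$
satisfy \eqref{eq:approx} for every $0<\beta\le1/d$.
\end{lemma}

\begin{proof}
Put $\xi_i=(2e^{x_i}-e-1)/(e-1)$ and write $\psi(x)=g(\xi)$. Then $g$ is
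analytic near $[-1,1]^d$. The function $g(\cos t_1,\dots,\cos t_d)$ is even and
periodic in each variable, and holomorphic near
$\max_i|\operatorname{Im}t_i|\le\gamma$ for some $\gamma>0$. In terms of the
Chebyshev polynomials $T_j(\cos t)=\cos jt$, its Fourier series reads
\[
g(\xi)=\sum_{k\in\mathbb N_0^d}g_k\,T_{k_1}(\xi_1)\cdots T_{k_d}(\xi_d),
\qquad |g_k|\le Ce^{-\gamma|k|}.
\]
Let $n=\lfloor M^{1/d}\rfloor$ and discard the terms in which some $k_i\ge n$.
By Markov's inequality and the chain rule, their total $C^2$ norm in $x$ is at
most
\[
C\sum_{|k|\ge n}(1+|k|)^4e^{-\gamma|k|}\le C'e^{-\gamma n/2}.
\]
What remains is a linear combination of the $n^d\le M$ exponentials
$e^{k\cdot x}$ with $k\in\{0,\dots,n-1\}^d$.

For each such $k$ and $s>0$, consider the feature
\[
\tanh\Bigl(1+\tanh\frac{k\cdot x+\log s}{2}\Bigr)
=\tanh\frac{2se^{k\cdot x}}{1+se^{k\cdot x}}=:F_k(s,x).
\]
The last expression is smooth in $(s,x)$ up to $s=0$, where it vanishes and has
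$s$-derivative $2e^{k\cdot x}$. Hence $F_k(s,\cdot)/(2s)\to e^{k\cdot x}$ in
$C^2([0,1]^d)$ as $s\downarrow0$. Replace each exponential by this quotient,
with $s$ so small that the added error is at most $e^{-\gamma n/2}$. Since
$n\ge M^{1/d}-1$, the lemma holds with $c=\gamma/2$. Its last assertion follows
from $\|\nabla^\perp f\|_{H^1(\Omega)}\le C\|f\|_{C^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: a comparison function.}
Let $m=c_pN_b/\log(N_b/\delta)$ and $M=\lfloor m\rfloor$. For large $N_b$ we
have $M_0\le M\le N_b$, and the probability that some $B_j$ contains no sample
is at most
\[
Me^{-c_pN_b/M}\le M\delta/N_b\le\delta .
\]
Work outside this event. Replace each $\theta_j^*$ in \eqref{eq:approx} by a
sample lying in $B_j$, allowing repetitions. By (H2) and
$m^\beta\le M^\beta+1$, this gives a vector $\ba$ with
\begin{equation}\label{eq:comp}
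\|\bu-S\ba\|_V\le(C_{\rm app}+C_{\rm cov})\,e^{\alpha_0}e^{-\alpha_0m^\beta}.
\end{equation}

\emph{Step 2: stability by rescaling.}
Put $\tau=N_c^{-q/d}\asymp h^q$. Since $\bP$ is a $\bW$-orthogonal projector,
(H3) gives, for admissible $\bz$,
\[
\|\bP(\br(\bz)-\br_{\rm ex}(\bz))\|_{\bW}^2
\le C_Wh^{-d}\,C_q^2h^{2q}\,|\Omega|\max_K|K|\le C\tau^2 .
\]
With \eqref{eq:norms} and (H1), this yields a fixed $L\ge1$ such that every
admissible $\bz$ satisfies
\begin{equation}\label{eq:local}
J(\bz)\le L\bigl(\|S\bz-\bu\|_V+\tau\bigr),\qquad
\|S\bz-\bu\|_V\le L\bigl(J(\bz)+\tau\bigr).
\end{equation}
Let $E=\|\bu-S\ba\|_V+\tau$. By \eqref{eq:comp}, $8L^2E\le\rho$ once $N_b$ and
$N_c$ exceed thresholds that do not depend on the sample. Then $\ba$ is
admissible and $J(\ba)\le LE$. If $\|S\bc\|_V=\rho/2$, then $\ba+\bc$ is
admissible too, and $J(\ba+\bc)\le\|\bA\bc\|_2+LE$. Therefore
\[
\frac\rho2\le\|S(\ba+\bc)-\bu\|_V+\|\bu-S\ba\|_V
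\le L\|\bA\bc\|_2+L^2E+LE\le L\|\bA\bc\|_2+\frac\rho4 .
\]
Thus
\begin{equation}\label{eq:stab}
\|S\bc\|_V\le2L\|\bA\bc\|_2
\end{equation}
whenever $\|S\bc\|_V=\rho/2$. By homogeneity \eqref{eq:stab} holds for every
$\bc$, the case $S\bc=0$ being trivial.

\smallskip
\emph{Step 3: projection.}
Let $\ba^*$ minimize $J$. The vector $\bA(\ba^*-\ba)$ is the orthogonal
projection of $\by-\bA\ba$ onto $\Col\bA$, so its norm is at most
$J(\ba)\le LE$. By \eqref{eq:stab}, $\|S(\ba^*-\ba)\|_V\le2L^2E$. Writing
$\bw=\widetilde\ba-\ba^*$, we obtain
\[
\|\bu-\widetilde\bu\|_V\le3L^2E+\|S\bw\|_V .
\]
By \eqref{eq:comp}, $3L^2E$ is at most the sum of the first two terms of
\eqref{eq:main}, with $C_1=3L^2e^{\alpha_0}(C_{\rm app}+C_{\rm cov})$ and
$C_2=3L^2$. The normal equations give $\|\bA^T\bA\bw\|_2\le\eLS$, and so
\[
\|\bw\|_2\le\frac{\eLS}{\sigma^2},\qquad
\|\bA\bw\|_2^2\le\eLS\|\bw\|_2\le\frac{\eLS^2}{\sigma^2}.
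\]
The first bound and (H5) give $\|S\bw\|_V\le C_{\rm basis}\,\eLS/\sigma^2$. The
second bound and \eqref{eq:stab} give $\|S\bw\|_V\le2L\,\eLS/\sigma$ without
(H5). Take $C_3=C_{\rm basis}$ and $C_4=2L$.
\end{proof}

\section{Additional details on the hypotheses}

These remarks compare our statement with that of~\cite{WWW}. The proof above does
not use them.

\begin{remark}[Other admissible sets]\label{rem:adm}
The argument in~\cite{WWW} treats both $\ba$ and $\ba^*$ as admissible, with
velocities in the neighborhood of (H1). If this is granted, the choice of
admissible set is immaterial and the sphere is not needed. Indeed,
\eqref{eq:local} at these two points gives
$\|\bu-S\ba^*\|_V\le L(J(\ba)+\tau)\le2L^2E$, and \eqref{eq:main} follows from
(H5) as in Step~3.
\end{remark}

\begin{remark}[The residual norms must be linked]\label{rem:norms}
Fix a sample and a mesh for which the overdetermined system has no exact
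solution, that is, $\bb\notin\mathcal C:=\Col[\bA_{\bu}\ \bG]$. For any $\bz$ we
then have $\br(\bz)\notin\mathcal C$. Choose an inner product $\bW$ in which
$\br(\bz)$ is orthogonal to $\mathcal C$, and scale it so that
$\lambda_{\max}(\bW)\le C_Wh^{-d}$. Hypotheses (H1)--(H5) are preserved, because
$\ker\bA=\{\bc:\bA_{\bu}\bc\in\Col\bG\}$ does not depend on $\bW$. Yet the
arbitrary vector $\bz$ is now the exact minimizer, and it meets every tolerance
$\eLS>0$. Without a link such as \eqref{eq:norms}, these hypotheses therefore
place no bound on the error.
\end{remark}

\begin{remark}[Basis stability]\label{rem:basis}
Suppose $\bPhi_\theta$ is not almost surely zero. Since $V$ is separable, some
unit vector $\mathbf f\in V$ has $\langle\bPhi_\theta,\mathbf f\rangle_V\ne0$
with positive probability. By the law of large numbers,
$\|S\|^2\ge\sum_{i\le N_b}\langle\bPhi_{\theta_i},\mathbf f\rangle_V^2\to\infty$
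almost surely. A uniform constant in (H5) thus requires the basis functions to
be rescaled as $N_b$ grows. Our proof allows any such rescaling, since Step~1
uses only their span.
\end{remark}

\end{document}
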